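# A BRANCHING SCHEME WITH STRONG CONVERGENCE FOR BLOCKWISE PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Muangchoo gives strong convergence to the least-norm solution of a pseudomonotone equilibrium problem with a convex, Lipschitz-type, weakly upper semicontinuous bifunction. We weaken all four hypotheses for problems on a product of $m$ closed convex sets. Pseudomonotonicity is replaced by a blockwise inequality with a finite constant $\kappa$. Convexity is replaced by pseudoconvexity in each block, or by quasiconvexity for games on bounded sets. A one-sided quadratic bound and continuity conditions in the norm topology are retained. Such problems may have a nonconvex solution set, or no Minty solution. For solvable problems with known $\kappa$, a branching scheme converges strongly to the least-norm solution whenever that solution is unique. With a positive tolerance, it always converges strongly to a solution whose squared norm is minimal up to that tolerance. We also prove that no deterministic method can dispense with the uniform constant $\kappa$, or with the uniqueness requirement for exact least-norm convergence. The scheme stores a growing list of convex cells, and no rate is claimed.

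## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space, $\mathbb K\subset\mathbb E$ is non-empty, closed and convex, and $f$ is a real bifunction vanishing on the diagonal of $\mathbb K\times\mathbb K$. We study the *equilibrium problem* [2]

$$\text{find } \varsigma^*\in\mathbb K \text{ with } f(\varsigma^*,y)\ge0 \text{ for all } y\in\mathbb K, \tag{EP}$$

and write $\Sigma$ for its solution set. Muangchoo [1, Theorem 3.1] obtains strong convergence of an inertial subgradient extragradient method to $P_\Sigma(0)$ when $\Sigma\neq\emptyset$ and the following hold:

(h1) $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in\mathbb K$.

(h2) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $\mathbb K$.

(h3) $\limsup_n f(y_n,y)\le f(y^*,y)$ whenever $y_n\rightharpoonup y^*$ in $\mathbb K$.

(h4) $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

The proof in [1] applies (h3) at points $y$ outside $\mathbb K$, so we read it with $y\in\mathbb E$.

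Two relaxations of these hypotheses have been studied. The first replaces (h1) by the existence of a *Minty solution*, that is, a point $p\in\mathbb K$ with $f(z,p)\le0$ for all $z\in\mathbb K$; see [3, 4, 5]. The result closest to ours is that of Deng, Hu and Fang [6]. They prove strong convergence to some solution for jointly weakly continuous bifunctions that are convex in the second variable and have a Minty solution. The second relaxation replaces (h4) by strong or semistrict quasiconvexity of the whole function $f(x,\cdot)$ [7, 8, 9], again with pseudomonotonicity or a Minty solution.

Neither relaxation is well suited to problems on product sets. In a game with quasiconvex costs, $f(x,\cdot)$ is a *sum* of quasiconvex functions and need not be quasiconvex. A variational inequality with a $P_*(\kappa)$ mapping [10] need not have a Minty solution. Tikhonov regularization has been analysed for the wider class of $P_0$ complementarity problems in $\mathbb R^n$ [11, 12], but only part of the monotone theory carries over.

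This leads to the question: *can a least-norm solution still be approximated in norm when there is no Minty solution, or when $\Sigma$ is not convex?*

We answer it in the following setting. Let $\mathbb E=\mathbb E_1\times\dots\times\mathbb E_m$ with $\|x\|^2=\sum_i\|x_i\|^2$, let $\mathbb K=\mathbb K_1\times\dots\times\mathbb K_m$, and let

$$f(x,y)=\sum_{i=1}^m f_i(x,y_i),\qquad f_i:\mathbb K\times\mathbb K_i\to\mathbb R,\qquad f_i(x,x_i)=0.$$

Every equilibrium problem has this form with $m=1$. A point $x$ belongs to $\Sigma$ exactly when $f_i(x,\cdot)\ge0$ on $\mathbb K_i$ for each $i$. Our conditions are these.

**(A1)** There is $\kappa\ge0$ such that, for $x,y\in\mathbb K$,
$$\min_i f_i(x,y_i)\ge0\ \Longrightarrow\ \max_i f_i(y,x_i)+\kappa\min_i f_i(y,x_i)\le0 .$$

**(A2)** There is $C\ge0$ such that $f_i(x,y_i)+f_i(y,x_i)\ge-C\|x-y\|^2$ whenever $x,y\in\mathbb K$ differ only in block $i$.

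**(A3)** Each $f_i(\cdot,y)$ is upper semicontinuous in norm. For every bounded $B\subset\mathbb K$, the functions $\psi_i(z,\cdot)=\max\{f_i(z,\cdot),-1\}$, $z\in B$, are equicontinuous at each point of $\mathbb K_i$.

**(A4)** Each $f_i(x,\cdot)$ is lower semicontinuous and quasiconvex, and one of the following holds:

- (a) each $f_i(x,\cdot)$ is pseudoconvex at $x_i$, meaning that $f_i(x,y)<0$ implies $\liminf_{t\downarrow0}t^{-1}f_i(x,x_i+t(y-x_i))<0$;
- (b) $C=0$ and $\mathbb K$ is bounded.

The contributions of the paper are as follows.

(i) Under (A1)–(A4) and $\Sigma\ne\emptyset$, least-norm solutions exist, and a scheme without line search approaches their set in norm (Theorem 3.1). With a tolerance $\gamma>0$, it converges strongly to a single solution whose squared norm is within $\gamma$ of the minimum. The scheme uses $\kappa$ but not $C$. All problems covered by [1] are included, with $m=1$ and $\kappa=0$. The new case is $m\ge2$.

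(ii) Both restrictions are unavoidable for deterministic methods in infinite dimensions (Theorem 3.3). If $\kappa$ may depend on $(x,y)$, no such method always converges to a solution. If least-norm solutions need not be unique, no such method always converges to one of them.

(iii) We apply the results to pairwise zero-sum games with uniformly continuous quasiconvex costs on bounded sets, and to Lipschitz variational inequalities of Cartesian $P_*$ type.

Several ingredients are borrowed. Along a single branch our scheme is a shrinking projection method [13, 4, 6], and Theorem 3.2 uses Haugazeau's aggregation of cuts [14]. Branching on a disjunction comes from disjunctive programming [15]; see [16] for branch-and-cut in mixed-integer games. Condition (A1) is modelled on the $P_*(\kappa)$ property [10], and the monotone parameter update is in the spirit of [1]. Theorem 3.3 uses the resisting-oracle technique of Nemirovski and Yudin [17].

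## 2. Preliminaries

We denote by $P_D$ the metric projection onto a non-empty closed convex set $D$, and call $c(D)=P_D(0)$ the *centre* of $D$.

**Lemma 2.1.** ([18]) *A point $w\in D$ equals $P_D(x)$ if and only if $\langle x-w,y-w\rangle\le0$ for all $y\in D$. In particular,*
$$\|y-c(D)\|^2\le\|y\|^2-\|c(D)\|^2,\qquad y\in D. \tag{1}$$

**Lemma 2.2.** ([18]) *(i) A lower semicontinuous quasiconvex function on a closed convex set is weakly lower semicontinuous.*

*(ii) A finite, lower semicontinuous, convex function on $\mathbb E$ is continuous.*

*(iii) A convex function with oscillation at most $M$ on a ball of radius $2r$ is $(M/r)$-Lipschitz on the concentric ball of radius $r$.*

**Lemma 2.3.** *Condition (h1) implies (A1) with $\kappa=m-1$, and (h2) implies (A2) with $C=c_1+c_2$. For $m=1$, conditions (h1)–(h4) imply (A1)–(A4).*

*Proof.* The first claim follows from $\max_i a_i+(m-1)\min_i a_i\le\sum_i a_i$. For the second, put $z=x$ in (h2).

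Now let $m=1$. Condition (h4) gives (A4)(a), and (h3) gives upper semicontinuity. For a bounded $B\subset\mathbb K$, put $\Phi(y)=\sup_{z\in B}\max\{f(z,y),-1\}$. Every sequence in $B$ has a subsequence converging weakly in $\mathbb K$, so (h3) shows that $\Phi$ is finite on $\mathbb E$. It is convex and lower semicontinuous, hence locally bounded by Lemma 2.2(ii). The convex functions $\max\{f(z,\cdot),-1\}$ lie between $-1$ and $\Phi$. They are therefore locally equi-Lipschitz by Lemma 2.2(iii). $\square$

The role of the Minty solutions will be played by the possibly nonconvex set
$$M_\kappa=\Big\{p\in\mathbb K:\ \max_i f_i(z,p_i)+\kappa\min_i f_i(z,p_i)\le0\ \text{ for all } z\in\mathbb K\Big\}.$$
Condition (A1) gives $\Sigma\subset M_\kappa$, and every Minty solution lies in $M_{m-1}$. The defining inequality forces $\min_i f_i(z,p_i)\le0$, so $M_\kappa$ increases with $\kappa$.

## 3. Main results

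For $\rho>0$ and $\lambda\ge0$, define the residual
$$e_\lambda(x)=\max_i\ \max\big\{-f_i(x,y)-\lambda\|y-x_i\|^2:\ y\in\mathbb K_i,\ \|y-x_i\|\le\rho\big\}\ge0 .$$
The maximum is attained, by Lemma 2.2(i) and weak compactness.

A *cell* is a non-empty product $D=D_1\times\dots\times D_m$ of closed convex sets $D_i\subset\mathbb K_i$. The algorithm builds a tree of cells with root $\mathbb K$, at depth $0$. Cells at different nodes are regarded as different. We say that $D$ *lies below* $B$ if $D$ is $B$ or a descendant of $B$. We write $\nu(D,D')$ for the greatest depth of a cell below which both $D$ and $D'$ lie.

**Algorithm 1**

STEP 0: Fix $\kappa\ge0$, $\gamma\ge0$, $\theta\in(0,1]$, $\lambda_0\ge0$ and $\rho>0$. In case (A4)(b), take $\lambda_0=0$ and $\rho\ge\operatorname{diam}\mathbb K$. Start with the list $\mathcal L_0=\{\mathbb K\}$, with $D^0=\mathbb K$ and $n=0$.

STEP 1: Put $x^n=c(D^n)$. Choose an index $i$ and $v^n\in\mathbb K_i$ with $\|v^n-x_i^n\|\le\rho$ and
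$$q_n:=-f_i(x^n,v^n)-\lambda_n\|v^n-x^n_i\|^2\ \ge\ \theta\, e_{\lambda_n}(x^n).$$
If $q_n=0$, stop.

STEP 2: Let $z^n$ be $x^n$ with block $i$ replaced by $v^n$, and put $\delta_n=f_i(z^n,x_i^n)$. If $\delta_n<q_n$, make a *null step*: set
$$\lambda_{n+1}=-2\,\frac{f_i(x^n,v^n)+\delta_n}{\|v^n-x_i^n\|^2},\qquad \mathcal L_{n+1}=\mathcal L_n,\qquad D^{n+1}=D^n,$$
increase $n$ and return to STEP 1. Otherwise set $\lambda_{n+1}=\lambda_n$.

STEP 3: Put $\eta_n=\delta_n/(1+\kappa)$ and, for $j=1,\dots,m$,
$$S_j^n=\{y\in\mathbb K_j:\ f_j(z^n,y)\le f_j(z^n,x^n_j)-\eta_n\}.$$
If $S^n_j\neq\emptyset$, compute
$$w_j^n=P_{S_j^n}(x_j^n),\qquad H_j^n=\{y\in\mathbb E_j:\langle x_j^n-w_j^n,\,y-w_j^n\rangle\le0\}.$$
If also $D_j^n\cap H_j^n\ne\emptyset$, form the *$j$-th child* of $D^n$ by replacing the factor $D_j^n$ with this intersection. Obtain $\mathcal L_{n+1}$ from $\mathcal L_n$ by replacing $D^n$ with its children. We say that $D^n$ is *split* at iteration $n$.

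STEP 4: If $\mathcal L_{n+1}=\emptyset$, stop. Otherwise choose
$$D^{n+1}\in\arg\min_{D\in\mathcal L_{n+1}}\big\{\|c(D)\|^2+\gamma\,2^{-\nu(D,D^n)}\big\},$$
increase $n$ and return to STEP 1.

The subproblems in STEP 1 are convex when the $f_i(x,\cdot)$ are convex, and are quasiconvex in case (b). In the remaining cases they may be nonconvex, and they need only be solved up to the factor $\theta$. All other subproblems are projections onto convex sets. For $m=1$ there is no branching. After a stop in STEP 1, we continue $\{x^n\}$ as a constant sequence.

Lemmas 3.1–3.4 assume (A2)–(A4).

**Lemma 3.1.** *(i) There are finitely many null steps, and none in case (b).*

*(ii) Let $\lambda\geq 0$, with $\lambda=0$ in case (b). If $y^k\to\bar x$ in $\mathbb K$ and $e_\lambda(y^k)\to0$, then $\bar x\in\Sigma$. In particular, a stop in STEP 1 occurs at a solution.*

*Proof.* (i) In STEP 2 we have $q_n>0$, so $v^n\ne x_i^n$. At a null step, the inequality $\delta_n<q_n$ and (A2) give $2\lambda_n<\lambda_{n+1}\le2C$. This can happen only finitely often, and never if $C=0$.

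(ii) Suppose that $f_i(\bar x,y)<0$ for some $i$ and some $y\in\mathbb K_i$. In case (a), we may replace $y$ by $\bar x_i+t(y-\bar x_i)$, for a suitable small $t>0$, so that $\|y-\bar x_i\|<\rho$ and
$$-f_i(\bar x,y)-\lambda\|y-\bar x_i\|^2>0. \tag{2}$$
In case (b), inequality (2) holds already. In both cases $\|y-y_i^k\|\le\rho$ for large $k$. By upper semicontinuity, $\liminf_k e_\lambda(y^k)$ is at least the left side of (2), a contradiction. $\square$

**Lemma 3.2.** *(i) For every $n$, each point of $M_\kappa$ belongs to a cell of $\mathcal L_n$.*

*(ii) If $D^n$ is split at iteration $n$ and $D'$ is its $j$-th child, then*
$$\|w_j^n-x_j^n\|\le\|c(D')-x^n\|,\qquad \min\{\eta_n,1\}\le\psi_j(z^n,x_j^n)-\psi_j(z^n,w_j^n). \tag{3}$$

*Proof.* Let $i$ be the index chosen in STEP 1. Since $z^n$ and $x^n$ agree outside block $i$,
$$f_i(z^n,x_i^n)=(1+\kappa)\eta_n>0,\qquad f_j(z^n,x_j^n)=0\quad(j\ne i). \tag{4}$$

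(i) By induction, it suffices to show that a point $p\in M_\kappa\cap D^n$ lies in a child when $D^n$ is split. Suppose that $p_j\notin S_j^n$ for every $j$. By (4), the numbers $a_j=f_j(z^n,p_j)$ satisfy $a_i>\kappa\eta_n$, and $a_j>-\eta_n$ for all $j$. Hence $\max_j a_j+\kappa\min_j a_j>0$, contrary to $p\in M_\kappa$. Thus $p_j\in S_j^n$ for some $j$. Lemma 2.1 gives $S_j^n\subset H_j^n$, so $p$ lies in the $j$-th child.

(ii) The point $w_j^n$ is the projection of $x_j^n$ onto $H_j^n$, and $c(D')_j\in H_j^n$. This gives the first inequality. For the second, put $a=f_j(z^n,x_j^n)$. By (4) we have $a\ge0$, so $\psi_j(z^n,x_j^n)=a$. Since $w_j^n\in S_j^n$,
$$\psi_j(z^n,w_j^n)\le\max\{a-\eta_n,-1\}\le a-\min\{\eta_n,1\}.\qquad\square$$

A *branch* is an infinite sequence of cells $B^0=\mathbb K,B^1,B^2,\dots$ in which each cell is a child of the preceding one.

**Lemma 3.3.** *If the centres along a branch are bounded, then they converge strongly to a point of $\Sigma$.*

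*Proof.* The cells are nested, so $\|c(B^k)\|$ is nondecreasing and has a finite limit. By (1), the centres form a Cauchy sequence. Let $\bar x\in\mathbb K$ be their limit.

Let $B^k$ be split at iteration $n_k$, and let $B^{k+1}$ be its $j_k$-th child. Then $n_k\to\infty$ and $x^{n_k}=c(B^k)\to\bar x$. The points $z^{n_k}$ are bounded, because $\|z^n-x^n\|\le\rho$. The first inequality in (3) gives $\|w_{j_k}^{n_k}-x_{j_k}^{n_k}\|\to0$. The second inequality, with equicontinuity at $\bar x_1,\dots,\bar x_m$, then gives $\eta_{n_k}\to0$. Therefore $\delta_{n_k}\to0$.

Since $q_{n_k}\le\delta_{n_k}$, we get $q_{n_k}\to0$. Thus $e_\lambda(x^{n_k})\to0$, where $\lambda$ is the final value of $\lambda_n$. Lemma 3.1(ii) yields $\bar x\in\Sigma$. $\square$

The iterates may move from one branch to another. The next lemma controls these moves.

**Lemma 3.4.** *Suppose that Algorithm 1 does not stop and that $\{x^n\}$ is bounded.*

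*(i) If $\gamma=0$, every subsequence of $\{x^n\}$ has a further subsequence converging strongly to a point of $\Sigma$.*

*(ii) If $\gamma>0$, the whole sequence converges strongly to a point of $\Sigma$.*

*Proof.* We consider only indices after the last null step. For these indices the cells $D^n$ are distinct.

**Case 1: $\gamma=0$.** Here $\|x^n\|$ is the least norm of a centre in $\mathcal L_n$. A child is contained in its parent, so $\|x^n\|$ is nondecreasing, with a finite limit $r$.

Take any subsequence. Infinitely many of its cells lie below one child $B^1$ of the root. Infinitely many of those lie below one child $B^2$ of $B^1$, and so on. We obtain a branch $\{B^k\}$ and increasing indices $l_k$ from the subsequence such that $D^{l_k}$ lies below $B^k$.

The centres $c(B^k)$ are iterates whose indices tend to infinity. Hence $\|c(B^k)\|\to r$, and $c(B^k)\to\bar x\in\Sigma$ by Lemma 3.3. By (1),
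$$\|x^{l_k}-c(B^k)\|^2\le r^2-\|c(B^k)\|^2\to0,$$
so $x^{l_k}\to\bar x$.

**Case 2: $\gamma>0$.** Once a cell $B$ has been created, put
$$V_n(B)=\min\{\|c(D)\|^2:\ D\in\mathcal L_n\text{ lies below }B\},\qquad\min\emptyset=+\infty .$$
This is nondecreasing in $n$; call its limit $V(B)$. If $D^n$ lies below $B$, then $V_n(B)\le\|x^n\|^2$. So $V(B)$ is finite whenever this happens infinitely often.

We construct a branch such that, for each $k$, the cell $D^n$ lies below $B^k$ for all large $n$. Start with the root, and suppose that $B^k$ has been found. Let $\mathcal A$ be the finite set of children of $B^k$ below which $D^n$ lies infinitely often. For large $n$, the cell $D^n$ lies below some $A_n\in\mathcal A$.

Suppose that $A_{n+1}\ne A_n$. Then $\nu(D^{n+1},D^n)=k$, whereas $\nu(D,D^n)\ge k+1$ for every $D$ below $A_n$. STEP 4 therefore gives
$$V_{n+1}(A_{n+1})+\gamma2^{-k}\le V_{n+1}(A_n)+\gamma2^{-k-1}. \tag{5}$$
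For large $n$ we have $V_{n+1}(A)>V(A)-\gamma2^{-k-1}$ for all $A\in\mathcal A$, and then (5) implies $V(A_{n+1})<V(A_n)$. Since $\mathcal A$ is finite, $A_n$ is eventually constant. We take its final value as $B^{k+1}$.

Let $B^l$ be split at iteration $n_l$. By Lemma 3.3, $c(B^l)=x^{n_l}\to\bar x\in\Sigma$. For $l\ge k$ we have $V_{n_l}(B^k)\le\|c(B^l)\|^2$, and so $V(B^k)\le\|\bar x\|^2$.

Now fix $k$. For large $n$, STEP 4 gives
$$\|x^{n+1}\|^2\le V_{n+1}(B^k)+\gamma2^{-k}\le\|\bar x\|^2+\gamma2^{-k},$$
and $x^{n+1}\in B^k$. By (1),
$$\limsup_{n\to\infty}\|x^n-c(B^k)\|^2\le\|\bar x\|^2-\|c(B^k)\|^2+\gamma2^{-k}.$$
Letting $k\to\infty$ shows that $x^n\to\bar x$. $\square$

**Theorem 3.1.** *Assume (A2)–(A4) and $M_\kappa\ne\emptyset$, and put $d=\inf\{\|p\|:p\in M_\kappa\}$. Then the list in Algorithm 1 is never empty, and the following hold.*

*(i) If $\gamma>0$, then $\{x^n\}$ converges strongly to some $\varsigma^*\in\Sigma$ with $\|\varsigma^*\|^2\le d^2+\gamma$.*

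*(ii) If $\gamma=0$, then $\{x^n\}$ is relatively compact in norm, and each cluster point is a solution of norm at most $d$.*

*(iii) Suppose that (A1) holds with this $\kappa$ and that $\Sigma\ne\emptyset$, which ensures $M_\kappa\neq\emptyset$. Then the set $\Sigma_0$ of least-norm solutions is non-empty, and its elements have norm $d$. For $\gamma=0$,*
$$\operatorname{dist}(x^n,\Sigma_0)\to0 .$$
*In particular, for $\gamma=0$ the sequence converges strongly to the least-norm solution whenever that solution is unique. Uniqueness holds if $\Sigma$ is convex or $m=1$.*

*Proof.* By Lemma 3.2(i), every list is non-empty and contains a cell whose centre has norm at most $d$. STEP 4 then gives
$$\|x^n\|^2\le d^2+\gamma\quad\text{for all } n. \tag{6}$$
Statements (i) and (ii) follow from (6) and Lemma 3.4, or from Lemma 3.1(ii) if the algorithm stops.

For (iii), the inclusion $\Sigma\subset M_\kappa$ shows that every solution has norm at least $d$. By (ii), a run with $\gamma=0$ has cluster points, and they are all solutions of norm at most $d$. They therefore belong to $\Sigma_0$, and relative compactness gives $\operatorname{dist}(x^n,\Sigma_0)\to0$.

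A convex set has at most one point of least norm. If $m=1$, each list has a single cell, so every $p\in\Sigma_0$ lies in every $D^n$. Then (1) gives $\|p-x^n\|^2\le d^2-\|x^n\|^2\to0$, and $p$ is unique. $\square$

If any solution will do, $\kappa$ need not be known.

**Corollary 3.1.** *Assume (A2)–(A4) and that $M_\kappa\neq\emptyset$ for some $\kappa$. Fix $\gamma>0$. For $s=1,2,\dots$ in turn, run Algorithm 1 with $\kappa=s$, and abandon the run as soon as its list is empty or $\|x^n\|>s$. Then some run is never abandoned, and it converges strongly to a solution.*

*Proof.* The sets $M_\kappa$ increase with $\kappa$. By Lemma 3.2(i) and (6), a run with large $s$ cannot be abandoned. The first run that is not abandoned is bounded, so Lemma 3.4(ii) or Lemma 3.1(ii) applies. $\square$

**Remark 3.1.** Condition (A2) can be exchanged for an Armijo search of the kind used in [6]. Assume (A3), let each $f_i(x,\cdot)$ be convex, and suppose that $f_i(x^k,y^k)\to f_i(x,y)$ whenever $x^k\to x$ and $y^k\rightharpoonup y$. Keep $\lambda_n$ fixed and omit null steps. Let block $i$ of $z^n$ be $x_i^n+t_n(v^n-x_i^n)$, where $t_n$ is the largest of $\frac12,\frac14,\dots$ such that
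$$f_i(z^n,v^n)\le\tfrac12f_i(x^n,v^n).$$
Such a $t_n$ exists because $f_i(x^n,v^n)\le-q_n<0$. Convexity gives $\delta_n=f_i(z^n,x_i^n)\ge t_nq_n/2>0$.

Only the passage from $\delta_{n_k}\to0$ to $q_{n_k}\to0$ in Lemma 3.3 needs a new argument. Suppose that $q_{n_k}\ge q>0$ along a subsequence on which $i$ is fixed and $v^{n_k}\rightharpoonup\bar v$. Then $t_{n_k}\to0$, so the rejected trial points with step $2t_{n_k}$ tend to $\bar x$. In the limit, $f_i(\bar x,\bar v)\ge\frac12f_i(\bar x,\bar v)$ and $f_i(\bar x,\bar v)\le-q$, which is impossible. Hence Theorem 3.1 holds for this variant. For $m=1$, it covers the problems treated in [6].

Under further assumptions, each cell can be stored as a single vector.

**Theorem 3.2.** *Assume (A1)–(A4), $\Sigma\ne\emptyset$, and (h3) for $y\in\mathbb K$. Suppose that the families in (A3) are uniformly equicontinuous on bounded sets, and that either all $f_i(x,\cdot)$ are convex or case (b) holds. Run Algorithm 1 with $\gamma=0$, and replace each new cell, with centre $c$, by*
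$$\prod_{j=1}^m\{y\in\mathbb K_j:\langle c_j,y-c_j\rangle\ge0\}.$$
*Then $\operatorname{dist}(x^n,\Sigma_0)\to0$.*

*Proof.* By Lemma 2.1, the replacement enlarges the cell and preserves its centre. So Lemmas 3.1 and 3.2 remain valid, and the centre of a child still lies in its parent. Hence $\|x^n\|$ is nondecreasing and at most $d$. A stop gives a point of $\Sigma_0$, so assume that there is none.

Let $\pi(n)$ be the iteration at which the parent of $D^n$ was split. Each cell has at most $m$ children, so $\pi(n)\to\infty$. By (1), $\|x^n-x^{\pi(n)}\|\to0$. Then (3) and uniform equicontinuity give $\eta_{\pi(n)}\to0$. Thus $\varepsilon_n:=e_\lambda(x^{\pi(n)})\to0$, where $\lambda$ is the final value of $\lambda_n$.

Fix $y\in\mathbb K$. In case (b) we have $f_i(x^{\pi(n)},y_i)\ge-\varepsilon_n$. In the convex case, for every sufficiently small fixed $t>0$,
$$f_i(x^{\pi(n)},y_i)\ge-\varepsilon_n/t-\lambda t\|y_i-x_i^{\pi(n)}\|^2 .$$
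In both cases $\liminf_n f(x^{\pi(n)},y)\ge0$. By (h3), every weak subsequential limit $\bar x$ of $\{x^n\}$ is a solution, and so $\|\bar x\|\ge d\ge\|x^n\|$. Consequently that subsequence converges strongly, and $\bar x\in\Sigma_0$. $\square$

We turn to the limits of Theorem 3.1. Allowing $\kappa$ to depend on $(x,y)$ turns (A1) into the following condition.

**(A1$_\infty$)** If $\min_i f_i(x,y_i)\ge0$, then $\max_i f_i(y,x_i)\le0$ or $\min_i f_i(y,x_i)<0$.

A *deterministic method* knows $\mathbb K$, and learns about $f$ only by choosing points $x$ and receiving the entire functions $f_i(x,\cdot)$. It makes finitely many such queries before each iterate. A method that stops is regarded as repeating its last iterate.

**Theorem 3.3.** *(i) Let $m=2$ and $\mathbb K=[-1,1]\times\ell^2$. Consider the bifunctions $f(x,y)=\langle F(x),y-x\rangle$, with $F$ continuous and affine, that satisfy (A1$_\infty$), (A2)–(A4) and (h2)–(h4) and have a non-empty convex solution set. No deterministic method converges, even weakly, to a solution for all of them.*

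*(ii) Let $m=3$ and $\mathbb K=[1,2]\times[1,2]\times(\ell^2\times\ell^2)$. No deterministic method converges, even weakly, to a least-norm solution for every solvable problem satisfying (h1) and (A2)–(A4).*

*Proof.* We first describe two families of problems, and then choose a member of each in response to the method.

A *chain* consists of orthonormal vectors $u_1,u_2,\dots$ in $\ell^2$ and numbers $a_1=1$, $a_{k+1}\in\{a_k,a_k/2\}$. A term with $a_{k+1}=a_k/2$ is a *halving term*. A *plateau of mass $\mu$* is a run of $N$ new terms that repeat the current value $a$, with $Na^2=\mu$. Each of our chains has infinitely many halving terms.

The plateaus are numbered by the integers $1\le r\le R$, where $1\le R\le\infty$. Their masses are $\mu_1=\frac14$ and $\mu_r=5\cdot4^{-r}$ for $r\ge2$. The total mass is at most $\frac23$, and
$$\sigma:=\sum_{r\le R}(-1)^r\mu_r=\begin{cases}(-1/4)^R,&R<\infty,\\0,&R=\infty.\end{cases}$$

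For a chain, define
$$Ty=\sum_k\frac{a_{k+1}}{a_k}\langle y,u_k\rangle u_{k+1},\qquad y^*=\sum_ka_ku_k .$$
Then $(I-T)y^*=u_1$. Also, $\|y^*\|^2$ equals $\frac43$ plus the mass of the plateaus in the chain, so it is at most $2$.

We have $\|T\|\le1$, so $\langle y-Ty,y\rangle\ge0$, and equality forces $Ty=y$. In that case $y$ lies in the closed span of the $u_k$, and $\langle y,u_k\rangle=0$ for all $k$ by induction. Thus $I-T$ is strictly monotone.

*The family for (i).* Use one chain containing all the plateaus. Put
$$h=\sum_r(-1)^r\sum_{k\in\text{plateau }r}a_ku_k,\qquad F(s,y)=\big(\langle h,y\rangle,\ y-Ty-u_1\big).$$
Then $\langle h,y^*\rangle=\sigma$. The only solution is $(-\operatorname{sign}\sigma,y^*)$ if $\sigma\ne0$, and $\Sigma=[-1,1]\times\{y^*\}$ if $\sigma=0$.

Conditions (A2)–(A4), (h2) and (h4) hold because $F$ is Lipschitz. Condition (h3) holds because, in the first argument, $f_1$ is sequentially weakly continuous and $f_2$ is continuous and concave.

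To check (A1$_\infty$), let $x=(s,y)$ and $x'=(s',y')$ satisfy $f_i(x,x'_i)\ge0$ for $i=1,2$. If $y\ne y'$, strict monotonicity gives $f_2(x',y)<0$. If $y=y'$, then $f_2(x',y)=0$ and $f_1(x',s)=-f_1(x,s')\le0$.

*The family for (ii).* Use two chains. The first, with data $T,u_1,y^*$, receives the even plateaus. The second, with data $\tilde T,\tilde u_1,\tilde y^*$, receives the odd ones. Thus $\|y^*\|^2-\|\tilde y^*\|^2=\sigma$. Writing $t=(\xi_1-1)/15$, define the convex quadratic function
$$\varphi(\xi_1,\xi_2,y,\tilde y)=(\xi_1+\xi_2-17)^2+\big\|(I-T)y-\tfrac t3u_1\big\|^2+\big\|(I-\tilde T)\tilde y-\tfrac{1-t}3\tilde u_1\big\|^2 .$$
Put $U(s_1,s_2,y,\tilde y)=(s_1^4,s_2^4,y,\tilde y)$ and
$$f(x,x')=\langle\nabla\varphi(U(x)),\,U(x')-U(x)\rangle .$$
Convexity of $\varphi$ gives $f(x,x')+f(x',x)\le0$, and hence (h1). Conditions (A2) and (A3) hold because $\nabla\varphi$ is Lipschitz and $U$ is Lipschitz on $\mathbb K$. Condition (A4)(a) holds because $f_3(x,\cdot)$ is affine and $s^4$ has positive derivative on $[1,2]$.

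Since $U(\mathbb K)$ is convex, $\Sigma$ consists of the minimizers of $\varphi\circ U$, which are its zeros. These form a curve parametrized by $t\in[0,1]$, on which the squared norm is
$$\sqrt{1+15t}+\sqrt{16-15t}+\tfrac19\big(t^2\|y^*\|^2+(1-t)^2\|\tilde y^*\|^2\big).$$
The second derivative of this expression is at most $-\frac{225}{128}+\frac89<0$, so its minimizers are endpoints. For $\sigma\ne0$ the least-norm solution is therefore unique. Its first coordinate is $1$ if $\sigma>0$, and $2$ if $\sigma<0$.

*The choice of problem.* In both families, when $\sigma\neq0$, the first coordinate of the required limit is determined by the sign of $\sigma$. Its two possible values differ by at least $1$.

We build the chains while the method runs. Each new vector of a chain is chosen orthogonal to the earlier vectors of that chain and to the corresponding $\ell^2$ components of all queries made so far. After each query and each iterate, we append a halving term to every chain.

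Suppose that a query has component $y$ when the chain has length $N$. Then $\langle y,u_k\rangle=0$ for all $k>N$. Hence $\langle h,y\rangle$, $Ty$ and $T^*(y-Ty-\tau u_1)$, for $\tau\in\mathbb R$, depend only on the first $N+1$ terms. The query can thus be answered consistently with every continuation of the construction.

We proceed in phases $r=1,2,\dots$. Phase $r$ begins with $r$ halving terms in each chain, which makes $\mu_r/a^2$ an integer, followed by plateau $r$. It ends when a new iterate has first coordinate within $\frac13$ of the value required for the sign $(-1)^r$.

If some phase $r$ never ends, we obtain an admissible problem with $R=r$ on which the method fails to approach the required limit. If every phase ends, we obtain an admissible problem with $R=\infty$ on which the first coordinates of the iterates do not converge. $\square$

## 4. Theoretical application

Consider first a game in which player $i$ minimizes a cost $J_i$ over $\mathbb K_i$. With
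$$f_i(x,y)=J_i(y,x_{-i})-J_i(x),$$
the set $\Sigma$ consists of the Nash equilibria. The game is *pairwise zero-sum* if
$$J_i(x)=G_i(x_i)+\sum_{j\ne i}L_{ij}(x_i,x_j),\qquad L_{ij}(x_i,x_j)=-L_{ji}(x_j,x_i).$$

**Corollary 4.1.** *Let $\mathbb K$ be bounded, and let each $J_i$ be uniformly continuous on $\mathbb K$ and quasiconvex in $x_i$.*

*(i) If the game is pairwise zero-sum and has a Nash equilibrium, then all conclusions of Theorem 3.1 hold with $\kappa=m-1$.*

*(ii) If $m=2$ and $J_1=-J_2=L$, then Algorithm 1 with $\kappa=1$ and $\gamma=0$ converges strongly to the least-norm saddle point of $L$. So does the variant in Theorem 3.2.*

*Proof.* If $x$ and $y$ differ only in block $i$, then $f_i(x,y_i)+f_i(y,x_i)=0$. So (A2) and (A4)(b) hold, and uniform continuity gives (A3). In a pairwise zero-sum game,
$$f(x,y)=\sum_{i\ne j}L_{ij}(y_i,x_j)+\sum_i\big(G_i(y_i)-G_i(x_i)\big)=-f(y,x).$$
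Lemma 2.3 gives (A1), which proves (i).

For (ii) we use Sion's theorem [19]. On a product of two compact convex sets, a function has a saddle point if it is lower semicontinuous and quasiconvex in the first variable, and upper semicontinuous and quasiconcave in the second. By Lemma 2.2(i), this applies to $L$ in the weak topology. If $L^*$ is the value of the game, then
$$\Sigma=\{x_1:L(x_1,\cdot)\le L^*\}\times\{x_2:L(\cdot,x_2)\ge L^*\},$$
which is convex. Finally, $f(x,y)=L(y_1,x_2)-L(x_1,y_2)$ satisfies (h3) for $y\in\mathbb K$, again by Lemma 2.2(i). So Theorems 3.1 and 3.2 both apply. $\square$

Next consider the variational inequality given by $f_i(x,y)=\langle F_i(x),y-x_i\rangle$, where $F:\mathbb K\to\mathbb E$. For $x,y\in\mathbb K$, write $b_i=\langle F_i(x)-F_i(y),x_i-y_i\rangle$.

**Corollary 4.2.** *Suppose that $F$ is Lipschitz, that $\Sigma\ne\emptyset$, and that*
$$\kappa\max_i b_i+\min_i b_i\ge0\qquad\text{for all }x,y\in\mathbb K. \tag{7}$$
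*Then all conclusions of Theorem 3.1 hold. With the search in Remark 3.1, it is enough that $F$ be continuous and bounded on bounded sets, instead of Lipschitz.*

*Proof.* Conditions (A2)–(A4), or the conditions of Remark 3.1, are immediate. If $f_i(x,y_i)\ge0$ for all $i$, then
$$f_i(y,x_i)=-b_i-f_i(x,y_i)\le-b_i.$$
Thus (7) implies (A1). $\square$

A Cartesian $P_*(\kappa_0)$ mapping is one for which
$$(1+4\kappa_0)\sum_{b_i>0}b_i+\sum_{b_i<0}b_i\ge0 .$$
If some $b_i$ is negative, at most $m-1$ of them are positive. Every such mapping therefore satisfies (7) with $\kappa=(m-1)(1+4\kappa_0)$.

## 5. Illustrations

The following examples are verified by direct calculation.

**Example 5.1** (no Minty solution). Let $\mathbb K=\mathbb R^3$, $m=3$ and
$$F_i(x)=x_i+3x_{i+1}-4,$$
with indices taken modulo $3$. The linear part $Q$ of $F$ has determinant $28$, and the only solution is $(1,1,1)$.

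For $\xi=x-y\neq0$ we have $b_i=\xi_i^2+3\xi_i\xi_{i+1}$. By symmetry and homogeneity, assume that $\xi_1=1=\max_i|\xi_i|$. Then every $b_i\ge-2$, and one of the following occurs:

- $\xi_2\ge-\frac16$, so that $b_1\ge\frac12$;
- $\xi_2<-\frac16$ and $\xi_3\le\frac1{36}$, so that $b_2\ge\frac1{72}$;
- $\xi_3>\frac1{36}$, so that $b_3\ge\frac1{12}$.

Hence (7) holds with $\kappa=144$, and Algorithm 1 converges to the solution.

On the plane $\Pi=\{y:y_1+y_2+y_3=0\}$ we have $\langle Qy,y\rangle=-\frac12\|y\|^2$. For any $p$, it follows that $\langle F(y),p-y\rangle>0$ for large $y\in\Pi$. So there is no Minty solution.

The method of [1] diverges here, although (h2)–(h4) hold. In the notation of [1], take $\alpha_n=0$, $\chi_0=0.01$ and $\mu=0.4$. Since $\|Q\|=4$, the step size never changes. At iteration $n$, the component of the iterate in $\Pi$ is multiplied by $(1-\beta_n)(I-\chi_0Q+\chi_0^2Q^2)$. On $\Pi$, the map $Q$ acts as multiplication by the complex number $\zeta=-\frac12+\frac{3\sqrt3}2\mathrm i$, and
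$$\operatorname{Re}(1-\chi_0\zeta+\chi_0^2\zeta^2)=1+\tfrac12\chi_0-\tfrac{13}2\chi_0^2>1.$$
Since $\beta_n\to0$, the iterates are unbounded whenever the starting point has a nonzero component in $\Pi$.

**Example 5.2** (a nonconvex solution set). Let $a_1,\dots,a_m$ be positive integers, and let $s$ be an integer with $0\le s\le\sum_ia_i$. Take $\mathbb K=[1,2]^m$ with $\|x\|^2=\sum_ia_ix_i^2$, and put
$$G(x)=\sum_ia_i(x_i^4-1)-15s,\qquad f_i(x,y)=a_iG(x)(y^4-x_i^4).$$
Then $f(x,y)=G(x)(G(y)-G(x))$. It satisfies (h1)–(h3) and (A1)–(A4), and $\Sigma=\{x\in\mathbb K:G(x)=0\}$.

On $[1,2]$ we have $t^4+4\le5t^2$, with equality only at the endpoints. Every solution therefore satisfies $\|x\|^2\ge\sum_ia_i+3s$, with equality exactly when $x\in\{1,2\}^m$.

For $m=2$ and $a_1=a_2=s=1$, the set $\Sigma$ is the arc $x_1^4+x_2^4=17$, and $\Sigma_0=\{(1,2),(2,1)\}$. In general, the bound is attained exactly when some subset of the $a_i$ sums to $s$. This is the subset-sum problem [20]. Deciding whether the least norm equals a given value is thus NP-hard within the class covered by Theorem 3.1.

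## Conclusion

For solvable problems satisfying (A1)–(A4), the least-norm solutions can be approached in norm without a Minty solution and without convexity of the solution set. A positive tolerance gives strong convergence to a single solution of nearly least norm. Theorem 3.3 shows that deterministic methods cannot drop the uniform constant in (A1), and cannot always converge to an exact least-norm solution when there are several. For $m\ge2$ the price is a list that may grow by $m-1$ cells per iteration. We have not assessed the practical efficiency of the scheme.

## References

[1] K. Muangchoo, An explicit strong convergence iterative scheme for solving equilibrium problems.

[2] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[3] M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141–150.

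[4] J. J. Strodiot, P. T. Vuong and T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, *J. Global Optim.*, **64** (2016), 159–178.

[5] B. V. Dinh and D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.*, **302** (2016), 106–117.

[6] L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[7] A. Iusem and F. Lara, Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems, *J. Optim. Theory Appl.*; doi: 10.1007/s10957-021-01951-7.

[8] L. H. Yen and L. D. Muu, An extragradient algorithm for quasiconvex equilibrium problems without monotonicity, arXiv:2112.03483.

[9] L. M. Després and N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

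[10] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin (1991).

[11] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.*, **37** (1999), 1150–1161.

[12] R. Sznajder and M. S. Gowda, On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem, In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer (1999).

[13] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276–286.

[14] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris (1968).

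[15] E. Balas, Disjunctive programming, *Ann. Discrete Math.*, **5** (1979), 3–51.

[16] A. Duguet, T. Harks, M. Schmidt and J. Schwarz, Branch-and-cut for mixed-integer Nash equilibrium problems, arXiv:2506.02520.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[19] M. Sion, On general minimax theorems, *Pacific J. Math.*, **8** (1958), 171–176.

[20] R. M. Karp, Reducibility among combinatorial problems, In: *Complexity of Computer Computations*, Plenum, New York (1972), 85–103.
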